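# Multiagent Estimation with Self-Expanding Sets: Optimal Rates in Fixed Dimension under Unknown, Agent-Specific Symmetric Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projection methods for sensor networks cope with noise by expanding the set of parameters that each agent regards as consistent with its readings. We determine how agents can choose these expansions and how accurate the network can then be. In our model, $N$ agents observe an $M$-dimensional parameter through known increasing bi-Lipschitz functions of linear measurements. Noise is independent across readings, and every agent has its own unknown symmetric log-concave noise law. Let $m=M+\log(1/\delta)$, and let each agent have at least a constant multiple of $m$ readings. We give a rule by which each agent builds a convex cost from expanded sets, without communicating. With probability at least $1-\delta$, every minimizer of the total cost has error within a factor $O(m)$ of a lower bound that applies even to centralized estimators knowing each law up to one scalar. The constants depend only on the bi-Lipschitz bound, and not on $N$, the geometry, or the laws. For fixed $M$ and $\delta$, not knowing the laws multiplies the optimal error by $O(\sqrt N)$, and this order is attained. We apply the results to acoustic source localization.

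**Keywords:** Decentralized convex optimization, set-theoretic estimation, heterogeneous sensors, acoustic source localization

## 1. INTRODUCTION

Agents that estimate a common parameter often replace a difficult likelihood by a sum of distances to convex sets, one for each reading [1, 2]. With noise, these sets may miss the true parameter. Cavalcante, Rogers, Jennings, and Yamada [1] therefore expand the sets gradually during their broadcast algorithm. Their simulations show that accuracy depends on how this is done. They leave open how each agent could choose its expansion automatically, and they propose heterogeneous sensors as future work. Behind both questions lies a more basic one: how accurate can a network be when every sensor has a different, unknown noise law?

Much is known when all readings share one law. Asymptotic adaptation to symmetric noise is classical [3]. Finite-sample location estimators that also exploit irregular noise, such as uniform noise, appear in [4, 5]. For symmetric log-concave noise, Wang and Gao [6] attain the known-law location rate up to a constant, and Compton and Schramm [7] obtain Hellinger-modulus rates for linear regression in polynomial time, with logarithmic losses. Hellinger guarantees for fixed designs are also available through $\rho$-estimation [8], which is not a convex procedure.

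These results suggest that ignorance of a log-concave law costs almost nothing. A network, however, gains a new unknown law with every agent, as in the problem of Neyman and Scott [9]. We show that the cost can then be polynomial in $N$, and we identify it for every geometry and collection of laws. Roughly, an agent with $T$ readings can contribute all the information in its noise law except that in the outermost fraction $1/T$, however many other agents there are.

Under Assumption 1 below, and with at least a constant multiple of $m=M+\log(1/\delta)$ readings per agent, we obtain the following.

- We give a local rule for expanding and weighting the sets. It requires no knowledge of the noise or the network, and it leaves a single sum of convex functions to be minimized.
- We prove upper and lower error bounds that differ by a factor $O(m)$ in every norm. The factor contains no logarithm of the number of agents or readings, and the measurement directions need only span the parameter space.
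- For fixed $M$ and $\delta$, we show that the worst-case price of not knowing the laws is of order exactly $\sqrt N$.
- For static acoustic sensors whose ranges are known beforehand up to a constant factor, we derive a localization guarantee that does not require the source to lie in the convex hull of the sensors.

Sect. 2 sets up the model and the measure of information. Sect. 3 presents the algorithm, the main theorem, and its proof. Sect. 4 treats localization.

## 2. PRELIMINARIES

We write $H^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance and $|\mathcal K|$ for the volume of a set. Agent $k\in\{1,\dots,N\}$ holds the readings

$$y_{kt}=\phi_{kt}(u_{kt}^Th^\star)+n_{kt},\qquad t=1,\dots,T_k,\tag{1}$$

where $h^\star\in\mathbb R^M$ is unknown. The vectors $u_{kt}$ and functions $\phi_{kt}$ are deterministic and known to agent $k$.

**ASSUMPTION 1.** *The vectors $u_{kt}$ of the whole network span $\mathbb R^M$. All difference quotients of the $\phi_{kt}$ lie in $[1,R]$ for a known $R$. The $n_{kt}$ are independent, and those of agent $k$ have a common even log-concave density $p_k$.*

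Linear sensors have $R=1$. Unless stated otherwise, $C\ge1$ denotes a constant that depends only on $R$ and may change between occurrences.

Let $n$ have an even log-concave density $p$. For $r\ge0$, define

$$S(r)=\mathcal P(|n|>r),\qquad \lambda(r)=2p(r)/S(r),$$

with $\lambda=\infty$ where $S=0$. The hazard rate $\lambda$ is nondecreasing because $S$ is log-concave. For $S(r)>0$ and $s\ge0$,

$$\frac{S(r+s)}{S(r)}\ge1-s\lambda(r),\qquad \frac{p(r+s)}{p(r)}\ge1-s\lambda(r),\qquad \frac1{\lambda(r+s)}\ge\frac1{\lambda(r)}-s.\tag{2}$$

The first inequality holds because $p$ is nonincreasing on $[0,\infty)$. The other two follow from it by the monotonicity of $\lambda$ and $p$, respectively.

Put $f(q)=\lambda(S^{-1}(q))$ for $0<q\le1$. Then $f$ is continuous and nonincreasing, $qf(q)$ is nondecreasing, and $S(|n|)$ is uniform on $(0,1)$.

**DEFINITION 1.** *Let $\lambda_\alpha=\min\{\lambda,f(\alpha)\}$ for $0<\alpha<1$, and let $\lambda_0=\lambda$. Set*

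$$\eta_\alpha(s)=E\min\{1,s^2\lambda_\alpha(|n|)^2\},\qquad \Psi_\alpha(s)=\max\{1,|s|\lambda(0)\}\,\eta_\alpha(s).$$

*A subscript $k$ indicates that $p=p_k$. For $0\le a<\min_kT_k$ and a seminorm $\|\cdot\|_\circ$, the network information and resolution at level $a$ are*

$$\mathcal I_a(v)=\sum_{k,t}\Psi_{k,a/T_k}(u_{kt}^Tv),\qquad \varrho_a=\sup\{\|v\|_\circ:\mathcal I_a(v)\le1\}.$$

Thus $\mathcal I_a$ ignores any growth of the hazard rate in the region where an agent expects only $a$ readings. The function $\eta_0$ is equivalent to the squared Hellinger distance between shifts of $p$ (see Lemma 1 and the note after Lemma 2). This equivalence is a continuous counterpart of the quantile description in [6].

**LEMMA 1.** *The function $\Psi_\alpha(s)$ is nondecreasing in $|s|$ and nonincreasing in $\alpha$. For $0<\theta\le1$,*

$$\theta^2\Psi_\alpha(s)\le\Psi_\alpha(\theta s)\le\Psi_{\theta\alpha}(\theta s)\le2\theta\Psi_\alpha(s),\tag{3}$$

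$$\Psi_0(s)\le\Psi_\alpha(s)+2\sqrt{\alpha\Psi_\alpha(s)},\tag{4}$$

$$H^2(p,p(\cdot-s))\le\eta_0(s).\tag{5}$$

PROOF. Take $s>0$. We have $\eta_\alpha(s)=\int_0^1\min\{1,sf(q\vee\alpha)\}^2dq$, and $\Psi_\alpha(s)=s\lambda(0)$ when $s\lambda(0)\ge1$. This gives the monotonicity statements and the first two inequalities in (3).

For the third, first suppose that $s\lambda(0)\le1$. Let $q_0=\inf\{q\ge\alpha:sf(q)\le1\}$. On $q>q_0$, replacing $(\alpha,s)$ by $(\theta\alpha,\theta s)$ multiplies the integrand by $\theta^2$. If $q_0>0$, put $z=sf(q_0)$, so that $z=1$ or $q_0=\alpha$. On $q<q_0$, the old integrand equals $z^2$. The new one is at most $z^2\min\{1,\theta q_0/q\}^2$, whose integral is at most $2\theta q_0z^2$.

If $\theta s\lambda(0)<1<s\lambda(0)$, apply the case just proved at the point $1/\lambda(0)$, with $\alpha=0$ and factor $\theta s\lambda(0)$. If $\theta s\lambda(0)\ge1$, the inequality is immediate.

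For (4), let $\alpha>0$ and $z=sf(\alpha)$. If $z\ge1$, then $\Psi_0(s)=\Psi_\alpha(s)$. Otherwise their difference is at most $\int_0^\alpha\min\{1,z\alpha/q\}^2dq\le2z\alpha$, while $\Psi_\alpha(s)\ge z^2\alpha$.

The left side of (5) equals $\int_0^\infty(\sqrt{p(x-s/2)}-\sqrt{p(x+s/2)})^2dx$. With $r=|x-s/2|$, we have $p(r)\ge p(x+s/2)\ge p(r+s)$. By (2), the integrand is at most $p(r)\min\{1,s\lambda(r)\}^2$. □

For *static* sensors, meaning $u_{kt}=u_k$, put $F_k=T_kE[\lambda_{k,1/T_k}(|n_{k1}|)^2]$. Then

$$\mathcal I_1(v)\le\sum_kF_k(u_k^Tv)^2,\quad\text{with equality if }\mathcal I_1(v)<1.\tag{6}$$

Indeed, $\Psi_\alpha(s)\le s^2E\lambda_\alpha^2$, with equality for $|s|f(\alpha)\le1$, and $\Psi_\alpha(s)\ge\alpha$ otherwise. The number $F_k$ acts as a Fisher information, but it is finite even for uniform noise.

## 3. THE LEARNING ALGORITHM

Expanding a reading by $c\ge0$ gives the convex set

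$$D_{kt}(c)=\{h:|y_{kt}-\phi_{kt}(u_{kt}^Th)|\le c\}.$$

Let $d_{kt}(h,c)$ be the distance from $u_{kt}^Th$ to the interval $[\phi_{kt}^{-1}(y_{kt}-c),\phi_{kt}^{-1}(y_{kt}+c)]$. For $u_{kt}\ne0$, this is $\|u_{kt}\|$ times the distance from $h$ to $D_{kt}(c)$. Assumption 1 gives

$$d_{kt}(h,c)\le\big(|y_{kt}-\phi_{kt}(u_{kt}^Th)|-c\big)_+\le R\,d_{kt}(h,c).\tag{7}$$

Fix $\delta\in(0,1)$, and put $m=M+\log(1/\delta)$ and $b=4096R$. The constant $B\ge b$ is chosen in the proof and depends only on $R$.

**ALGORITHM 1.** *(Self-expanding sets)* Each agent $k$ proceeds as follows.

1. Split the indices of the readings into two halves whose sizes differ by at most one.
2. For one half $\mathcal T$, of size $T$, let $\mu_j=Tb^{-j}$, and let $J$ be the largest $j$ with $\mu_j\ge Bm$. Set $c_0=0$ and
$$V(c)=\inf_h\sum_{t\in\mathcal T}d_{kt}(h,c),\qquad c_j=\inf_{c\ge0}\Big\{c+\frac{R\,V(c)}{\mu_j}\Big\}\quad(1\le j\le J).$$
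3. Set $w_1=1/c_1$. For $j\ge2$, let $w_j$ be $1/(c_j-c_{j-1})$ clipped to $[w_{j-1},b^2w_{j-1}]$, where $1/0=\infty$.
4. Give each reading $t$ of the *other* half the cost
$$\frac18\Big[w_1d_{kt}(h,0)+\sum_{j=2}^J(w_j-w_{j-1})\,d_{kt}(h,c_j)\Big].$$
5. Exchange the halves and repeat steps 2–4. Let $\Theta_k(h)$ be the sum of all $T_k$ costs.

The network then minimizes $\Theta=\sum_k\Theta_k$.

The $c_j$ are nondecreasing, and we show below that $c_1>0$ almost surely. Step 2 adapts the variational formula for conditional value-at-risk [10]. It is a linear program when $R=1$, and a scalar search over linear programs otherwise. Combining several quantile levels is an idea found in [11, 6], and our treatment of $\phi_{kt}$ is an instance of the matching loss of [12].

**THEOREM 1.** *Let Assumption 1 hold, and let $T_k\ge3bBm$ for every $k$.*

*(a) (Accuracy with unknown laws): With probability at least $1-\delta$, every $\hat h$ with $\Theta(\hat h)\le\Theta(h^\star)+m$ satisfies*

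$$\mathcal I_m(\hat h-h^\star)\le Cm\qquad\text{and}\qquad\mathcal I_1\Big(\frac{\hat h-h^\star}{Cm}\Big)<1.$$

*In particular, $\|\hat h-h^\star\|_\circ\le Cm\varrho_1$ simultaneously for all seminorms.*

*(b) (Matching lower bound): Each $p_k$ belongs to a family $\{p_{k,\zeta}:0\le\zeta\le1\}$ of even log-concave densities with the following properties.*

1. *Every member is within total variation $1/T_k$ of $p_k$. Its functions $\Psi_\alpha$, $0\le\alpha<1$, agree with those of $p_k$ up to an absolute factor.*
2. *If $\mathcal I_1(v)\le1/C$, every test between $h^\star$ and $h^\star+v$ errs with probability at least $1/4$ for one of these parameters and some choice of laws from the families.*

*Hence every estimator, even one that knows the families and all readings, has error at least $\varrho_1/C$ with probability at least $1/4$ for some parameter and some such laws.*

*(c) (Known laws): If the $p_k$ are known, error at most $Cm\varrho_0$ is attainable with probability at least $1-\delta$. Every estimator has error at least $\varrho_0/C$ with probability at least $1/4$ for some parameter.*

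*(d) (Price of unknown laws): We have $\varrho_0\le\varrho_1\le6\sqrt N\varrho_0$. The order $\sqrt N$ is attained for scalar estimation in uniform noise.*

By (b)1 and (3), both $\varrho_0$ and $\varrho_1$ are constant across the families up to an absolute factor. The lower bound therefore measures the cost of not knowing the laws: none of the alternatives would be substantially harder if its laws were revealed.

**EXAMPLE 1.** Let $y_{kt}=h^\star+n_{kt}$ be scalar, with $T_k=T$. Suppose that all agents happen to have the same unit-scale law but do not know this. Definition 1 and (6) give the following orders. For the last two rows, use $f(q)=(1+\nu)q^{-1/(1+\nu)}$.

| Noise | Known laws, $\varrho_0$ | Unknown laws, $\varrho_1$ |
|---|---|---|
| Gaussian or Laplace | $(NT)^{-1/2}$ | $(NT)^{-1/2}$ |
| Triangular ($\nu=1$) | $(NT\log(NT))^{-1/2}$ | $(NT\log T)^{-1/2}$ |
| $p\propto(1-\lvert x\rvert)^\nu$ on $[-1,1]$, $0\le\nu<1$ | $(NT)^{-1/(1+\nu)}$ | $N^{-1/2}T^{-1/(1+\nu)}$ |

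**Remark 1.** *(On Theorem 1)*

1. Part (a) covers every minimizer of $\Theta$ over any set containing $h^\star$. Over a compact convex set and a connected undirected network, the random broadcast subgradient method of [13], with diminishing steps, drives all agents to a common minimizer almost surely. The step rule of [1] is not applicable, because the $\Theta_k$ need not share a minimizer.
2. The required number of readings does not grow with $N$. In a large network, some agents will therefore choose poor expansions. The proof must tolerate these agents.

### 3.1 A single reading

**LEMMA 2.** *Let $0<\alpha<1$. Let $\ell$ be even and convex, with $\ell(0)=0$ and right derivative $\ell'\le\lambda_\alpha/4$ on $[0,\infty)$.*

*(i) If also $\ell'\ge\kappa\lambda_\alpha$ with $\kappa>0$, then $Ee^{\ell(n)-\ell(n-s)}\le e^{-\Psi_\alpha(s)/C_\kappa}$, where $C_\kappa$ depends only on $\kappa$.*

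*(ii) For each $s$, there is an even convex $\tilde\ell$ that agrees with $\ell$ at $n$ and $n\pm s$, except with probability at most $4\eta_\alpha(s)$. Moreover, $X=\tilde\ell(n-s)-\tilde\ell(n)$ satisfies $0\le EX\le\eta_\alpha(s)$ and $EX^2\le\eta_\alpha(s)$.*

*(iii) Put $\Delta(n,s)=\frac12[\ell(n+s)+\ell(n-s)]-\ell(n)$ and $Y=E_Ze^{-\Delta(n,\tau Z)}$, where $\tau\ge0$ and $Z$ is an independent standard normal variable. Then $EY^{-1/2}\le1+C\Psi_\alpha(\tau)$ with an absolute $C$.*

PROOF. By symmetry, take $s>0$.

(i) Let $G$ be the expectation in question. Put $a=s/2$, $\bar F(x)=\mathcal P(n>x)$, and $g(x)=\ell(x+a)-\ell(x-a)$. The function $g$ is odd, nondecreasing, bounded, and Lipschitz. Symmetry and Fubini's theorem give

$$\begin{aligned}1-G&=\int_0^\infty\big[p(x-a)(1-e^{-g})-p(x+a)(e^g-1)\big]dx\\&=\int_0^\infty g'\big[e^{-g}\bar F(x-a)-e^g\bar F(x+a)\big]dx.\end{aligned}$$

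Since $\ell'\le\lambda/4$, for $x\ge0$ we have

$$\bar F(x+a)\le e^{-4g(x)}\bar F(|x-a|)\le e^{-4g(x)}\bar F(x-a).$$

Also, $\int_0^z(e^{-x}-e^{-3x})dx\ge\frac18\min\{1,z^2\}$, and $g(n+a)\ge s\ell'(n)$ for $n>0$. Applying Fubini's theorem again,

$$1-G\ge\int_0^\infty g'(e^{-g}-e^{-3g})\bar F(x-a)\,dx\ge\frac1{16}E\min\{1,s^2\ell'(|n|)^2\}.\tag{8}$$

Thus $G\le e^{-\kappa^2\eta_\alpha(s)/16}$, which suffices when $s\lambda(0)\le2/\kappa$. For larger $s$, use $\ell(n-s)\ge\ell'(0)s-\ell(n)$ and $\ell(n)\le-\frac14\log S(|n|)$. These give

$$G\le e^{-\kappa\lambda(0)s}E\,S(|n|)^{-1/2}=2e^{-\kappa\lambda(0)s}\le e^{-\kappa\Psi_\alpha(s)/2}.$$

(ii) If $s\lambda(0)>1$, take $\tilde\ell=0$. Otherwise put $\sigma=\max\{s,1/f(\alpha)\}$ and $\bar\lambda=\min\{\lambda,1/\sigma\}$, so that $s^2E\bar\lambda(|n|)^2=\eta_\alpha(s)$. Define $\tilde\ell(0)=0$ and $\tilde\ell'=\min\{\ell',1/(4\sigma)\}$ on $[0,\infty)$.

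If $sf(\alpha)\le1$, then $\tilde\ell=\ell$. Otherwise (2) shows that the two functions agree on $[0,|n|+s]$ unless $s\lambda(|n|)>1/2$. That event has probability at most $4\eta_\alpha(s)$.

By (2), $\bar\lambda(r+s)\le2\bar\lambda(r)$. Hence $|X|\le s\bar\lambda(|n|)/2$, which bounds $EX^2$. For the mean, write $p$ as a mixture of indicators of $(-r,r)$ with mixing measure $-dp(r)$. Then

$$0\le EX=\int_0^s\!\!\int[\tilde\ell(r+x)-\tilde\ell(r-x)]\,(-dp(r))\,dx\le\frac{s^2}2\int\bar\lambda(r)\,(-dp(r)).$$

Let $r_0=\sup\{r:\lambda(r)\le1/\sigma\}$. Below $r_0$, (2) gives $-p'\le\lambda p$. If $r_0<\infty$, the rest of the last integral equals $p(r_0)/\sigma=S(r_0)/(2\sigma^2)$. The integral is therefore at most $\frac12E\bar\lambda(|n|)^2$.

(iii) Put $\xi=\tau\lambda_\alpha(|n|)$. By (2), $\Delta(n,s)\le1/4$ whenever $|s|\lambda_\alpha(|n|)\le1/2$. Thus $1/Y\le C(1+\xi)$.

On $\{\xi\le1\}$, it follows that $Y^{-1/2}-1\le C(1-Y)$. Part (ii) gives $E\min\{1,\Delta(n,s)\}\le5\eta_\alpha(s)$, so

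$$E(1-Y)\le5E\eta_\alpha(\tau Z)\le10\eta_\alpha(\tau).$$

The event $\{\xi>1\}$ has probability $q_0\le\eta_\alpha(\tau)$. On it, $S(|n|)\le q_0$ and $\xi\le\max\{1,\tau\lambda(0)\}q_0/S(|n|)$, because $qf(q)$ is nondecreasing. Consequently $E[\xi^{1/2};\xi>1]\le2\Psi_\alpha(\tau)$. □

(NOTE: By Cauchy–Schwarz, $\int\sqrt{p(x)p(x-s)}\,dx\le G$. Taking $\ell'=\lambda_\alpha/4$ in (8) and letting $\alpha\to0$ gives $H^2(p,p(\cdot-s))\ge\eta_0(s)/256$.)

### 3.2 Combining the agents

Suppose that each half of each agent's readings is assigned an even convex loss $\ell$ with $\ell(0)=0$, a number $K\ge1$, and a label *good* or *bad*. All three depend only on the noise in that agent's other half. Assume that, for deterministic $\alpha_k\in(0,1)$ and $\kappa>0$,

$$\ell'\le K\lambda_{k,\alpha_k}/4;\qquad K=1\ \text{ and }\ \ell'\ge\kappa\lambda_{k,\alpha_k}\ \text{ if good};\qquad E[K^2;\text{bad}]\le\beta.\tag{9}$$

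Write $\ell_{kt}$ for the loss assigned to reading $(k,t)$, and define

$$L(v)=\sum_{k,t}\big[\ell_{kt}(n_{kt}-u_{kt}^Tv)-\ell_{kt}(n_{kt})\big].$$

**PROPOSITION 1.** *There is a constant $C_*$, depending only on $\kappa$, such that the following holds if $\beta\le e^{-C_*m}$. With probability at least $1-e^{-m}$, every $v$ with $L(v)\le m$ satisfies $\sum_{k,t}\Psi_{k,\alpha_k}(u_{kt}^Tv)\le C_*m$.*

PROOF. In this proof, constants depend only on $\kappa$. The idea is that one distant point of small cost would, by convexity, produce an improbably large volume of such points.

Write $\Psi_k=\Psi_{k,\alpha_k}$ and

$$\Phi_k(s)=\int_0^{|s|}\sup_{0<x\le r}\frac{\Psi_k(x)}x\,dr,\qquad\Phi(v)=\sum_{k,t}\Phi_k(u_{kt}^Tv).$$

These functions are even and convex, and (3) gives $\Psi_k/2\le\Phi_k\le2\Psi_k$. The set $\mathcal K=\{\Phi\le m\}$ is a symmetric convex body. Since $M\le m$,

$$|\{\Phi\le\rho m\}|\le\rho^m|\mathcal K|\qquad(\rho\ge1).\tag{10}$$

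Split $L$ and $\Phi$ into their sums over good and bad halves.

*Step 1: a fixed point $v$.* Condition on all second halves, and apply Lemma 2(ii) to $\ell/K$ in the bad first halves. Let

$$\Lambda=\sum K^2\eta_{k,\alpha_k}(u_{kt}^Tv),$$

where the sum runs over their readings. Except with probability $4\Lambda$, their contribution to $L(v)$ equals a sum of independent variables with mean in $[0,\Lambda]$ and variance at most $\Lambda$. By Chebyshev's inequality, this contribution exceeds $1/2$ in absolute value with probability at most $24\Lambda$. Averaging, and treating the second halves in the same way, gives

$$\mathcal P(|L_{\rm bad}(v)|>1)\le C\beta\Phi(v).\tag{11}$$

The same conditioning, Lemma 2(i), and Cauchy–Schwarz over the two halves give

$$E\exp\big[\tfrac12\big(\Phi_{\rm good}(v)/C-L_{\rm good}(v)\big)\big]\le1.$$

Also, $\mathcal P(\Phi_{\rm bad}(v)>1)\le\beta\Phi(v)$. Therefore, for $x\ge0$,

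$$\mathcal P(L(v)\le x)\le e^{1+x-\Phi(v)/C}+C\beta\Phi(v).\tag{12}$$

*Step 2: many points have small cost.* Let $\Sigma$ be the covariance of the uniform law on $\mathcal K$, and let $\gamma$ be the centered Gaussian law with this covariance. Gaussians maximize entropy at fixed covariance, so the density of $\gamma$ is at most $e^{M/2}/|\mathcal K|$.

Put $\tau_{kt}^2=u_{kt}^T\Sigma u_{kt}$. The $L^2$ norm of a linear functional under a log-concave law is at most an absolute constant times its $L^1$ norm [14]. Applying this to the uniform law on $\mathcal K$, with Jensen's inequality and (3), yields

$$\sum_{k,t}\Psi_k(\tau_{kt})\le Cm.\tag{13}$$

Šidák's inequality [15] states that a centered Gaussian vector $(s_i)$ satisfies $\mathcal P(\bigcap_i\{|s_i|\le a_i\})\ge\prod_i\mathcal P(|s_i|\le a_i)$. Integrating over level sets gives $E\prod_ig_i(s_i)\ge\prod_iEg_i(s_i)$ for nonnegative nonincreasing functions $g_i$ of $|s_i|$.

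Let $\bar L(v)=\frac12[L_{\rm good}(v)+L_{\rm good}(-v)]\ge0$. This is a sum of the even convex functions $\Delta(n_{kt},u_{kt}^Tv)$. Hence

$$\int e^{-\bar L-\Phi}d\gamma\ge\prod_{\rm good}Y_{kt}\ \prod_{k,t}Ee^{-\Phi_k(\tau_{kt}Z)},$$

where $Y_{kt}$ is the variable of Lemma 2(iii) with $\tau=\tau_{kt}$.

The second product is at least $e^{-Cm}$ by Jensen's inequality, (3), and (13). Conditioning and Cauchy–Schwarz as in Step 1 give $E\prod_{\rm good}Y_{kt}^{-1/4}\le e^{Cm}$. Thus, except with probability $e^{-m}/3$, the integral is at least $e^{-C_0m}$ for a constant $C_0\ge1$.

On this event, the symmetric set $\{\bar L+\Phi\le2C_0m\}$ has $\gamma$-measure at least $e^{-C_0m}/2$. At least one point of each pair $\pm v$ in this set has $L_{\rm good}\le2C_0m$. The density bound on $\gamma$ now gives, for a constant $C_1\ge1$,

$$|\{\Phi\le C_1m,\ L_{\rm good}\le C_1m\}|\ge2e^{-C_1m}|\mathcal K|.$$

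By (10) and (11), the expected volume of $\{\Phi\le C_1m,\ |L_{\rm bad}|>1\}$ is at most $C\beta mC_1^m|\mathcal K|$. If $C_*$ is large, Markov's inequality shows that, except with total probability $2e^{-m}/3$,

$$\mathcal G=\{\Phi\le C_1m,\ L\le2C_1m\}\quad\text{satisfies}\quad|\mathcal G|\ge e^{-C_1m}|\mathcal K|.\tag{14}$$

*Step 3: no distant point has small cost.* Let $\rho\ge24C_1$. Suppose that (14) holds and that some $v$ has $L(v)\le m$ and $\Phi(v)\ge\rho m$. Since $L$ is convex and $L(0)=0$, we may shrink $v$ until $\Phi(v)=\rho m$.

For $x\in\mathcal G$, the midpoint $z=(v+x)/2$ satisfies $L(z)\le2C_1m$ and $\Phi(z)\le\rho m$. Since $v/3=\frac23z-\frac13x$, we also have

$$\rho m/36\le\Phi(v/3)\le\tfrac23\Phi(z)+\tfrac13C_1m.$$

Thus $\Phi(z)\ge\rho m/48$, and

$$|\{z:\rho m/48\le\Phi(z)\le\rho m,\ L(z)\le2C_1m\}|\ge2^{-m}e^{-C_1m}|\mathcal K|.$$

By (10), (12), and Markov's inequality, this has probability at most

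$$(2\rho)^me^{C_1m}\big[e^{1+2C_1m-\rho m/C}+C\beta\rho m\big].$$

Choose $\rho$, and then $C_*\ge2\rho$, so large that this is at most $e^{-m}/3$ for all $m\ge1$. □

### 3.3 The choice of expansions

Associate with step 4 of Algorithm 1 the loss

$$\ell(r)=\frac18\Big[w_1|r|+\sum_{j=2}^J(w_j-w_{j-1})(|r|-c_j)_+\Big].\tag{15}$$

**LEMMA 3.** *If $T_k\ge3bBm$, the losses (15) satisfy (9) with $\alpha_k=Bm/(bT_k)$, $\kappa=1/(768b^6)$, and $\beta\le Ce^{-Bm/C}$. Here $C$ does not depend on $B\ge b$.*

PROOF. Fix the half used in step 2 and drop the index $k$. Its size satisfies $T_k/3\le T\le T_k$, so $J\ge1$ and $b\alpha\le b^{-J}\le3b^2\alpha$. Call level $j$ *accurate* if

$$b^{-j}/(32R)\le S(c_j)\le32b^{-j}.\tag{16}$$

*Step 1: level $j$ is inaccurate with probability at most $3e^{-\mu_j/(8R)}$.* Choose $r$ with $S(r)=32b^{-j}$. Except with probability $e^{-4\mu_j}$, the number $\nu$ of readings with $|n_t|>r$ is at least $16\mu_j\ge100M$. Given the magnitudes, their noise signs are independent and uniform.

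By Sauer's lemma, the indicators of $u_t^T(h-h^\star)>0$ form at most $(e\nu/M)^M$ patterns on these readings as $h$ varies. By Hoeffding's inequality, every pattern disagrees with the noise signs in at least $\nu/4$ places, except with probability

$$(e\nu/M)^Me^{-\nu/8}\le e^{-\nu/16}\le e^{-\mu_j}.$$

At a disagreement, monotonicity of $\phi_t$ gives $|y_t-\phi_t(u_t^Th)|\ge|n_t|>r$. By (7), $RV(c)\ge4\mu_j(r-c)_+$ for every $c$. Hence $c_j\ge r$.

Next choose $r'$ with $S(r')=b^{-j}/(16R)$. Since $\lambda$ is nondecreasing,

$$E\exp[\lambda(r')(|n|-r')_+/2]\le1+S(r').$$

Also, $V(r')\le\sum_t(|n_t|-r')_+$. Markov's inequality gives $\lambda(r')V(r')\le\mu_j/(2R)$, except with probability $e^{-\mu_j/(8R)}$. In that case $c_j\le r'+1/(2\lambda(r'))$, and (2) gives $S(c_j)\ge S(r')/2$.

*Step 2: accurate levels give correct slopes.* Suppose that levels $1,\dots,i$ are accurate. For $j\le i$, (16) gives $4\le S(c_{j-1})/S(c_j)\le b^2$. Monotonicity of $\lambda$ and $p$ then gives

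$$\frac1{c_j-c_{j-1}}\le\lambda(c_j)\le\frac{b^2}{c_j-c_{j-1}},\qquad\lambda(c_j)\le b^2\lambda(c_{j-1}).$$

By induction, the clipped weights satisfy $\lambda(c_j)/b^2\le w_j\le\lambda(c_j)$. Moreover, $w_1\le2\lambda(0)$ by (2), and $\lambda(c_j)=\lambda_\alpha(c_j)$ because $S(c_j)\ge\alpha$.

Label the loss good, with $K=1$, if all levels are accurate. Then

$$\frac{\lambda(\min\{r,c_J\})}{8b^4}\le\ell'(r)\le\frac{\lambda_\alpha(r)}4.$$

Since $S(c_J)\le96b^2\alpha$, we have $f(\alpha)\le96b^2\lambda(c_J)$. Hence $\ell'\ge\kappa\lambda_\alpha$.

*Step 3: bad losses.* If the first inaccurate level is $j\ge2$, the clipping ensures $\ell'\le K\lambda_\alpha/4$ with $K=b^{2(J-j+1)}\le(b\mu_j)^2$. These cases contribute at most

$$\sum_{j=2}^J3(b\mu_j)^4e^{-\mu_j/(8R)}\le Ce^{-Bm/C}$$

to $E[K^2;\text{bad}]$.

If level 1 is inaccurate, take $K=b^{2J}\max\{1,1/(c_1\lambda(0))\}$. By (7), $c_1\ge T^{-1}\inf_h\sum_t|y_t-\phi_t(u_t^Th)|$. Thus $c_1<x$ implies that some $h$ has all residuals at most $Tx$ in absolute value.

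Among the $u_t$, choose a basis of their span with maximal volume. By Cramer's rule, every other $u_t$ has coefficients in $[-1,1]$ in this basis. Given the basis readings, the event $c_1<x$ therefore confines every other reading to an interval of length $2(RM+1)Tx$. There are at least five other readings, and $p\le\lambda(0)/2$. Consequently

$$\mathcal P(c_1\lambda(0)<x)\le(2RMTx)^5.$$

In particular, $c_1>0$ almost surely. Since $b^J\le T$ and $M\le T$, we also get $EK^4\le CT^{16}$. By Cauchy–Schwarz, this case contributes at most $CT^8e^{-T/(16Rb)}\le Ce^{-Bm/C}$. □

### 3.4 Information that cannot be recovered

The next lemma delays the steepest part of the noise tail by a small unknown amount. With the delay known, the law remains as informative as before, up to a constant. Averaging over the delay removes the information in the far tail.

**LEMMA 4.** *Let $p$ be an even log-concave density, $T\ge2$, and $\alpha=1/T$. There is a family $\{p_\zeta\}_{0\le\zeta\le1}$ of even log-concave densities with $p_0=p$ and the properties in Theorem 1(b)1, together with a mixture $P$ of the laws $p_\zeta^{\otimes T}$, such that*

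$$H^2(P,P(\cdot-s))\le C\sum_{t=1}^T\Psi_\alpha(s_t)\qquad(s\in\mathbb R^T).$$

*The constant $C$ is absolute.*

PROOF. *The family.* Put $\epsilon=1/f(\alpha)$. Let $r_1\le\infty$ be maximal such that $\log p$ is $1/\epsilon$-Lipschitz on $[0,r_1)$. By (2), $r_1\ge S^{-1}(\alpha)$.

Take $p$ upper semicontinuous. Define $\tilde p(x)=p(x)$ for $|x|\le r_1$, and $\tilde p(x)=p(r_1)e^{-(|x|-r_1)/\epsilon}$ otherwise. This function is even and log-concave, and

$$\tilde p\ge p,\qquad\int(\tilde p-p)\le2\epsilon\,p(S^{-1}(\alpha))=\alpha,\qquad|(\log\tilde p)'(x)|\le\lambda_\alpha(|x|)\ \text{ a.e.}\tag{17}$$

Let $g=p/\tilde p$ on $[0,\infty)$ and $g=1$ on $(-\infty,0)$. Then $g$ is nonincreasing and log-concave. Let $p_\zeta$ be the density proportional to

$$\tilde p_\zeta(x)=\tilde p(x)\,g(|x|-\zeta\epsilon).$$

It is even and log-concave. Since $p\le\tilde p_\zeta\le\tilde p$, it is within total variation $\alpha$ of $p$.

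For $r\ge0$ in the interior of its support, put $r'=(r-\zeta\epsilon)_+$. Then $\tilde p_\zeta(r)/p(r')=\tilde p(r)/\tilde p(r')\in[1/e,1]$. Integrating, and using $\epsilon\lambda(0)\le1$, shows that $p_\zeta(r)/p(r')$ and $S_\zeta(r)/S(r')$ both lie in $[1/(2e),2]$.

Since $f$ is nonincreasing and $qf(q)$ is nondecreasing, changing $q$ by a bounded factor changes $f(q)$ by at most that factor. Hence $f_\zeta/f$ is bounded above and below by absolute constants. By Definition 1 and (3), the functions $\Psi$ of the two laws are comparable at every truncation level.

*The mixture.* Define

$$P(x)=\frac1{Z_0}\int_0^12(1-\zeta)\prod_t\tilde p_\zeta(x_t)\,d\zeta,$$

where the normalizing constant satisfies $Z_0\ge1$. Let $W_1,\dots,W_T$ be independent, possibly infinite, with $\mathcal P(W_t\ge r)=g(r)$. Integrating over $\zeta$ gives $P(x)=Z_0^{-1}E_W[G_W(x)^2]$, where

$$G_W(x)=\prod_t\tilde p(x_t)^{1/2}\,\Big(1-\epsilon^{-1}\max_t(|x_t|-W_t)_+\Big)_+.$$

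The last factor lies in $[0,1]$ and is $1/\epsilon$-Lipschitz. By (17), almost everywhere,

$$\|\nabla G_W(x)\|^2\le\prod_t\tilde p(x_t)\Big[\frac12\sum_t\lambda_\alpha(|x_t|)^2+\frac2{\epsilon^2}\Big].$$

Write $I=E\lambda_\alpha(|n|)^2\ge\alpha/\epsilon^2$. We have $\int\lambda_\alpha(|x|)^2\tilde p(x)dx\le2I$, $(\int\tilde p)^T\le e$, and $\epsilon^{-2}\le TI$. Therefore $\int\|\nabla G_W\|^2\le3eTI$.

The matrix $E_W\int\nabla G_W\nabla G_W^T$ is invariant under permutations and sign changes of the coordinates. It is thus a multiple of the identity, with multiplier at most $3eI$. The triangle inequality in $L^2$ over $W$ gives

$$2H^2(P,P(\cdot-s))\le E_W\int\big(G_W(x-s)-G_W(x)\big)^2dx\le3eI\|s\|^2.$$

This proves the claim when all $|s_t|\le\epsilon$, because then $Is_t^2=\Psi_\alpha(s_t)$.

If all nonzero coordinates satisfy $|s_t|>\epsilon$, use convexity of $H^2$, its subadditivity over products, and (5) for $p_\zeta$. These give the bound $C\sum_t\Psi_0(s_t)=C\sum_t\Psi_\alpha(s_t)$. A general $s$ is a sum of vectors of these two kinds. Translation invariance and the triangle inequality for $H$ finish the proof. □

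### 3.5 Proof of Theorem 1

(a) As a function of $z=u_{kt}^Th$, the cost of reading $(k,t)$ has derivative $\ell_{kt}'(\phi_{kt}(z)-y_{kt})$ almost everywhere. At $z=u_{kt}^Th^\star+s$, the argument is at least $s-n_{kt}$ for $s>0$, and at most $s-n_{kt}$ for $s<0$. Integration gives

$$\Theta(h^\star+v)-\Theta(h^\star)\ge L(v).\tag{18}$$

Choose $B$ so large that the $\beta$ of Lemma 3 is at most $e^{-C_*m}$ for all $m\ge1$. Since $e^{-m}\le\delta$, Proposition 1 gives $\mathcal I_{Bm/b}(v)\le Cm$ for $v=\hat h-h^\star$, with the required probability. By (3),

$$\mathcal I_m(v)\le\frac{2B}b\,\mathcal I_{Bm/b}(v)\le Cm,\qquad\mathcal I_1(v/m)\le\frac2m\,\mathcal I_m(v)\le C.$$

One more application of (3) proves (a).

(b) Use the mixtures of Lemma 4 independently for all agents. Changing $h^\star$ by $v$ shifts reading $(k,t)$ by at most $R|u_{kt}^Tv|$. By (3) and subadditivity, the two resulting laws of all readings have $H^2\le C\mathcal I_1(v)$.

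When this is at most $1/8$, their total variation distance is at most $1/2$. The two average error probabilities of any test then sum to at least $1/2$, which proves (b)2. For the estimation bound, take a vector attaining $\varrho_1$ and shrink it by a constant using (3). Then apply (b)2 to the test that selects the parameter nearer to the estimate.

(c) The lower bound follows in the same way from (5). For the upper bound, put $\alpha=1/\sum_kT_k$ and $\ell_k'=\lambda_{k,\alpha}/4$ on $[0,\infty)$, with $\ell_k$ even. Give each reading a convex cost with derivative $\ell_k'(\phi_{kt}(z)-y_{kt})$. Then (18) holds, and Proposition 1 applies with $\beta=0$. The error $v$ of a minimizer thus satisfies $\sum_{k,t}\Psi_{k,\alpha}(u_{kt}^Tv)\le Cm$ with probability at least $1-\delta$. By (4) and Cauchy–Schwarz, $\mathcal I_0(v)\le Cm$. Now use (3).

(d) By Lemma 1 and Cauchy–Schwarz,

$$\mathcal I_1(v)\le\mathcal I_0(v)\le\mathcal I_1(v)+2\sqrt{N\mathcal I_1(v)}.$$

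Together with (3), this gives both inequalities. In Example 1 with noise uniform on $[-1,1]$, we have $f(q)=1/q$. Hence $\Psi_0(s)=2|s|-s^2$ for $|s|\le1$, and $\varrho_0\le1/(NT)$. On the other hand, (6) gives $\varrho_1=(NT(2T-1))^{-1/2}$. Thus $\varrho_1/\varrho_0\ge\sqrt{N/2}$. □

## 4. COORDINATED ACOUSTIC SOURCE LOCALIZATION

### 4.1 Problem description and existing solutions

Static sensors at non-collinear positions $r_k\in\mathbb R^2$ observe a source of known power $A$ through

$$y_{kt}=\frac A{\|r_k-r^\star\|^2}+n_{kt}.$$

The method of [2] seeks a point in disks of radius $\sqrt{A/y_{kt}}$. Even without noise, its guarantee requires the source to lie in the convex hull of the sensors. The method of [1] increases the radii to $\sqrt{A/(y_{kt}-c)}$ according to a manually chosen schedule for $c$.

We suppose that the noise satisfies Assumption 1 and that $r^\star$ lies in a known compact convex region $\mathcal R$. We also suppose that known numbers $\rho_k>0$ and $\chi\ge1$ satisfy $\rho_k\le\|r_k-r\|\le\chi\rho_k$ for all $r\in\mathcal R$.

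### 4.2 Localization with self-expanding sets

We use the standard lifting $h=(r,\|r\|^2)\in\mathbb R^3$ [16]. Put

$$a_k=\frac A{(\chi\rho_k)^4},\qquad u_k=a_k(2r_k,-1),\qquad\phi_k(z)=\frac A{\|r_k\|^2-z/a_k}.$$

On the interval where the denominator lies in $[\rho_k^2,\chi^2\rho_k^2]$, the slope of $\phi_k$ lies in $[1,\chi^4]$. Extending $\phi_k$ affinely outside this interval gives (1) with $M=3$ and $R=\chi^4$. Within $\mathcal R$, the set $D_{kt}(c)$ describes an annulus whose outer disk is the expanded disk of [1].

Let $\hat h$ minimize $\Theta$ over the convex hull of the lifted region, and let $\hat r$ consist of its first two coordinates. With $F_k$ as in (6), define

$$\omega_k=\frac{F_kA^2}{\rho_k^8},\qquad\bar r=\frac{\sum_k\omega_kr_k}{\sum_k\omega_k},\qquad\Gamma=\sum_k\omega_k(r_k-\bar r)(r_k-\bar r)^T.$$

Finally, let $\Xi=(\sum_k\omega_k)\max_{r\in\mathcal R}(r-\bar r)^T\Gamma^{-1}(r-\bar r)$. This measures how far the region extends relative to the weighted spread of the sensors.

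**COROLLARY 1.** *Under these assumptions, if every $T_k\ge3bBm$, then with probability at least $1-\delta$,*

$$(\hat r-r^\star)^T\Gamma(\hat r-r^\star)\le Cm^2.$$

*Conversely, let $r,r'\in\mathcal R$ satisfy $(r'-r)^T\Gamma(r'-r)\le1/(C(1+\Xi))$. Then every test between them errs with probability at least $1/4$ for one of the positions and some laws from the families of Theorem 1(b). The constants depend only on $\chi$.*

PROOF. For $v=(x,z)\in\mathbb R^2\times\mathbb R$, minimizing over $z$ gives

$$\sum_kF_k(u_k^Tv)^2=\chi^{-8}\sum_k\omega_k(2r_k^Tx-z)^2\ge4\chi^{-8}x^T\Gamma x.$$

The first claim follows from Theorem 1(a) and (6).

For the second, let $v$ be the difference of the lifts of $r'$ and $r$, and put $x=r'-r$. Then $u_k^Tv=2a_k(r_k-(r+r')/2)^Tx$. Expanding about $\bar r$ and using (6) gives $\mathcal I_1(v)\le4(1+\Xi)x^T\Gamma x$. Apply Theorem 1(b). □

For bounded $\chi$ and $\Xi$ and fixed $\delta$, the convex estimator is therefore optimal up to a constant, in the sense of Theorem 1(b). The source may lie outside the convex hull of the sensors.

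## 5. CONCLUSIONS

Under Assumption 1, agents with a constant multiple of $M+\log(1/\delta)$ readings can choose their set expansions from their own data. For fixed dimension and confidence, minimizing the resulting convex cost attains the best order of accuracy available without knowledge of the noise laws. That accuracy is described by the truncated information $\mathcal I_1$. It can be worse than the known-law accuracy by a factor of order $\sqrt N$, and by no more.

Our constants are large, and we have made no attempt to tune the algorithm for practice. We have also not bounded the number of broadcasts needed to minimize the cost. The sharp joint dependence on $M$ and $N$ when both grow remains open.
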